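\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\cE{{\mathcal E}}
\def\cI{{\mathcal I}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cW{{\mathcal W}}
\def\xb{{\bm x}}
\def\yb{{\bm y}}
\def\zb{{\bm z}}
\def\hb{{\bm h}}
\def\eb{{\bm e}}
\def\bB{{\bm B}}
\def\bX{{\bm X}}
\def\bY{{\bm Y}}
\def\bZ{{\bm Z}}
\def\bH{{\bm H}}
\def\bV{{\bm V}}
\def\Ab{{\mathbf A}}
\def\Cb{{\mathbf C}}
\def\Ib{{\mathbf I}}
\def\Jb{{\mathbf J}}
\def\Lb{{\mathbf L}}
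\def\Mb{{\mathbf M}}
\def\Qb{{\mathbf Q}}
\def\dd{{\mathrm d}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\sech}{sech}

\title{Critical Slowing Down Survives Laplacian Smoothing\\ and Every Other Constant Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian smoothing, known in lattice field theory as Fourier acceleration, preconditions Langevin dynamics by a constant nonlocal matrix. It reduces the discretization error and also reduces the mixing rate. For Gaussian fields the net gain is unbounded. We prove that a non-Gaussian single-site potential limits the gain to a constant factor. For the lattice $\varphi^4$ model and for a Gaussian mixture field, in every lattice dimension, at every fixed coupling, and up to and including the critical point, every positive definite $d\times d$ preconditioner $\Mb$ satisfies
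$\gap(\Mb)\le C\,(\tr\Mb/d)\,\gap(\Ib)$,
with $C$ independent of $\Mb$ and of the volume. Thus no constant preconditioner lowers the dynamic critical exponent, whatever its value. We also compare the autocorrelation time of every observable, and show that no constant mass matrix removes critical slowing down from Hamiltonian Monte Carlo. The proof shows that every slow function is close to a function whose partial derivatives are essentially uncorrelated.
\end{abstract}

\section{Introduction}
Bayesian inference and statistical physics both require samples from a density $\pi\propto e^{-f}$ on $\RR^d$. Many algorithms for this task, among them stochastic gradient Langevin dynamics (SGLD) \citep{welling}, discretize the diffusion
\begin{align}\label{eq:ld}
\dd\bX_t=-\Mb\nabla f(\bX_t)\,\dd t+\sqrt2\,\Mb^{1/2}\,\dd\bB_t .
\end{align}
Here $\bB_t$ is a standard Brownian motion and $\Mb$ is a constant positive definite matrix. Every $\Mb$ leaves $\pi$ invariant, and $\Mb=\Ib$ gives plain Langevin dynamics (LD).
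\medskip

\noindent Building on \citet{osher}, \citet{wang} proposed Laplacian smoothing SGLD (LS-SGLD). It takes $\Mb=\Ab_\sigma^{-1}$, where $\Ab_\sigma=\Ib-\sigma\Lb$ and $\Lb$ is a discrete Laplacian. Their analysis exhibits a trade-off. The integrator error is multiplied by $\gamma_2=\tr\Ab_\sigma^{-1}/d$, while the mixing rate is multiplied by an undetermined constant $c_0\in[\|\Ab_\sigma\|_2^{-1},1]$. Their experiments on two-dimensional densities suggest that $c_0$ is close to one. The value of the method in high dimension depends on whether $c_0$ can be much larger than $\gamma_2$.
\medskip

\noindent The natural test is a lattice field near its critical point. Its slow modes are spatially smooth, and $\Ab_\sigma^{-1}$ barely damps smooth vectors. This is why \citet{batrouni} developed the same method under the name Fourier acceleration. For a Gaussian field it eliminates critical slowing down \citep{kronfeld}, and \citet{christ} found that it does so for the $\varphi^4$ model in perturbation theory. Beyond perturbation theory the evidence is numerical \citep{espriu,cianci}. We therefore ask: \emph{can Laplacian smoothing, or any other constant preconditioner, speed up the sampling of a critical non-Gaussian field by an unbounded factor?}
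\medskip

\noindent In this paper we show that the answer is no for the standard scalar models. The relaxation time of plain LD at criticality is not known in low dimensions, even to leading exponent. We therefore compare the two dynamics directly. From any function that is slow for LD, we construct one that is slow for all constant preconditioners at once.

\subsection{Our Contributions}
\begin{itemize}
\item For a general class of targets with quadratic interactions and non-Gaussian single-site potentials, we prove $\gap(\Mb)\le C\max_i\Mb_{ii}\cdot\gap(\Ib)$ for every $\Mb$. An analogous comparison holds for the autocorrelation time of every observable (Theorem~\ref{thm:general}).
\item For the lattice $\varphi^4$ model and a Gaussian mixture field, we prove $\gap(\Mb)\le C(\tr\Mb/d)\gap(\Ib)$ uniformly in the volume, including at the critical point (Theorem~\ref{thm:lattice}). No constant preconditioner lowers the dynamic critical exponent.
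\item For these targets we settle the trade-off of \citet{wang} at the level of the spectral gap: $c_0\le C\gamma_2$. In lattice dimension three or more, $c_0$ has the order of its worst-case value $\|\Ab_\sigma\|_2^{-1}$ (Corollary~\ref{cor:ls}).
\item We deduce a lower bound on the decorrelation time of Hamiltonian Monte Carlo (HMC) with any constant mass matrix (Corollary~\ref{cor:hmc}). We also show that the bounded gain from smoothing is large at weak coupling (Proposition~\ref{prop:gain}).
\end{itemize}

\subsection{Additional Related Work}
For log-concave targets, preconditioning by the covariance gives a spectral gap of at least $c/\log d$ \citep{klartag}. \citet{hird} study when linear preconditioning improves the condition number, and \citet{hofgard} learn mass matrices for targets that include the lattice $\varphi^4$ model. State-dependent preconditioners \citep{cui} are outside our scope. So are continuum limits in which the lattice coupling vanishes with the mesh. In that regime \citet{kunick} prove Poincar\'e inequalities in negative Sobolev norms for $\varphi^4_2$ at large mass.

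The closest precedents for our conclusion concern multigrid Monte Carlo. \citet{goodman} argued, with numerical support, that it gains only a constant factor on the two-dimensional $\varphi^4$ model. \citet{grabenstein} related such failures to the acceptance rates of smooth shifts. An argument of that type restricts the step size of a particular scheme, whereas our bound holds for the exactly integrated diffusion. Test functions have given lower bounds for other nonlocal algorithms in terms of static quantities \citep{lisokal}. We know of no earlier comparison of \eqref{eq:ld} with plain LD that replaces the norm of $\Mb$ by its diagonal.

We use three known tools. The first is the Hubbard--Stratonovich decoupling, as in \citet{bb}. The second is the orthogonal decomposition of \citet{hoeffding}. The third is stochastic localization \citep{eldan,cheneldan} together with the correlation inequality of \citet{dss}, following \citet{bd}. The new step is the product corrector of Lemma~\ref{lem:white}, whose first-order term resembles a corrector in homogenization.

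\subsection{Organization}
Section~\ref{sec:alg} describes the dynamics, the measure of speed-up and the lattice targets. Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} concludes. The appendices contain the proofs.

\subsection{Notations}
Bold letters denote vectors and matrices, $\eb_i$ is the $i$-th coordinate vector, and $\|\xb\|_\Mb^2=\xb^\top\Mb\xb$. Expectations of functions of $\xb$ are taken under $\pi$ unless indicated otherwise. We write $\|\nabla^lF\|_2^2=\sum_{i_1,\dots,i_l}(\partial_{i_1}\cdots\partial_{i_l}F)^2$, and $\partial_B=\prod_{i\in B}\partial_i$ for $B\subset[d]=\{1,\dots,d\}$. For a scalar or tensor-valued function, $\|F\|_\pi^2=\EE\|F\|_2^2$. The space $H^1(\pi)$ is the closure of $C_c^\infty$ in the norm $\|F\|_\pi+\|\nabla F\|_\pi$, and it contains every smooth function of finite norm. The $2$-Wasserstein distance is $\cW_2$. Constants $c,C$ may change from line to line and never depend on $d$ or $\Mb$.

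\section{Algorithms}\label{sec:alg}
\subsection{Preconditioned Langevin Dynamics}
The diffusion \eqref{eq:ld} is reversible. Its Dirichlet form and spectral gap are
\begin{align*}
\cE_\Mb(F)=\EE\|\nabla F\|_\Mb^2,\qquad \gap(\Mb)=\inf_F\frac{\cE_\Mb(F)}{\Var F},
\end{align*}
where $F$ ranges over the nonconstant elements of $H^1(\pi)$. The relaxation time is $1/\gap(\Mb)$. For an observable $\phi$ with mean zero and variance one, the integrated autocorrelation time of the stationary process is
\begin{align}\label{eq:tau}
\tau_\Mb(\phi)=\int_0^\infty\EE[\phi(\bX_0)\phi(\bX_t)]\,\dd t=\sup_F\frac{(\EE[\phi F])^2}{\cE_\Mb(F)} .
\end{align}
The second equality follows from the spectral theorem. With an exact or stochastic gradient $\bm g_k$ and fresh noise $\bm\epsilon_k\sim\cN(0,\Ib)$, the Euler scheme is
\begin{align}\label{eq:euler}
\xb_{k+1}=\xb_k-\eta\Mb\bm g_k+\sqrt{2\eta}\,\Mb^{1/2}\bm\epsilon_k .
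\end{align}
For $\Mb=\Ab_\sigma^{-1}$ this is LS-SGLD.

\subsection{Measuring the Speed-up}
Rescaling $\Mb$ only rescales time, so a normalization is needed. Define
\begin{align*}
\gamma(\Mb)=\frac{\tr\Mb}{d},\qquad \bar\gamma(\Mb)=\max_i\Mb_{ii},\qquad S(\Mb)=\frac{\gap(\Mb)}{\gamma(\Mb)\gap(\Ib)} .
\end{align*}
We call $S(\Mb)$ the speed-up. It compares the two dynamics at equal total injected noise. The following elementary fact shows that $1/\gamma(\Mb)$ is an upper limit on the order of any useful step size in \eqref{eq:euler}.

\begin{proposition}\label{prop:step}
Suppose $\EE\|\xb\|_2^2\le R^2d$. If some iterate of \eqref{eq:euler} with $k\ge1$ satisfies $\cW_2(\mathrm{Law}(\xb_k),\pi)\le R\sqrt d$, then $\eta\,\gamma(\Mb)\le2R^2$.
\end{proposition}

\begin{remark}
This normalization is generous to the preconditioner. An explicit scheme may need a step as small as $1/\|\Mb\|_2$, and then the trivial bound $\gap(\Mb)\le\|\Mb\|_2\gap(\Ib)$ already excludes a gain. That leaves open whether a better integrator for the few stiff modes would restore it. The ratio $\|\Mb\|_2/\gamma(\Mb)$ can be of order $d$.
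\end{remark}

\subsection{Lattice Targets}
Let $\Lb$ be the nearest-neighbor Laplacian of the torus $(\mathbb Z/n\mathbb Z)^D$, with $n\ge3$ and $d=n^D$. We consider $f(\xb)=-\frac12\xb^\top\Lb\xb+\sum_iU(x_i)$ with one of the potentials
\begin{align}
U(x)&=\tfrac r2x^2+\tfrac g4x^4, && r\in\RR,\label{eq:phi4}\\
U(x)&=\tfrac r2x^2-\log\cosh(gx), && r>0.\label{eq:mix}
\end{align}
The coupling $g>0$ is fixed, and we call the displayed values of $r$ admissible. Model \eqref{eq:phi4} is the lattice $\varphi^4$ model. In \eqref{eq:mix}, $e^{-U}$ is a mixture of two Gaussians, and $f$ is dissipative with Lipschitz gradient, as \citet{wang} assume. The susceptibility and the critical point are
\begin{align*}
\chi_n(r)=\sum_j\EE[x_0x_j],\qquad r_c=\inf\Big\{r\text{ admissible}:\sup_n\chi_n(r)<\infty\Big\}.
\end{align*}
The next proposition collects classical facts that express critical slowing down.

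\begin{proposition}\label{prop:csd}
For both models, $\gap(\Ib)\le1/\chi_n(r)$. If $r_c$ is admissible, then $\inf_n1/\chi_n(r)\le r-r_c$ for all $r\ge r_c$. If $D\ge3$, then $r_c$ is admissible, and for model \eqref{eq:phi4} we have $-C_Dg\le r_c\le0$ with $C_D$ depending only on $D$.
\end{proposition}

\noindent It is also classical that $r_c$ is finite for model \eqref{eq:phi4} when $D=2$. For Laplacian smoothing, put
\begin{align*}
\gamma_2(\sigma)=\gamma(\Ab_\sigma^{-1}),\qquad c_0(\sigma)=\gap(\Ab_\sigma^{-1})/\gap(\Ib).
\end{align*}
Thus $c_0(\sigma)$ is the spectral gap version of the constant that \citet{wang} define through entropy decay, and the speed-up is $c_0/\gamma_2$. The eigenvalues of $-\Lb$ are $\omega_{\bm k}=4\sum_{j\le D}\sin^2(\pi k_j/n)$ for integer vectors $\bm k\in(-n/2,n/2]^D$. Since $\omega_{\bm k}\ge16\|\bm k\|_2^2/n^2$,
\begin{align}\label{eq:gamma2}
\gamma_2(\sigma)\le\min\Big\{1,\frac1d+\frac{G_n}{\sigma}\Big\},\qquad G_n:=\frac1d\sum_{\bm k\ne0}\frac1{\omega_{\bm k}}\le\begin{cases}C\log n,&D=2,\\ C_D,&D\ge3.\end{cases}
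\end{align}

\begin{remark}[Gaussian benchmark]\label{rem:gauss}
If $g=0$ and $r>0$, then $\gap(\Mb)$ is the least eigenvalue of $\Mb(r\Ib-\Lb)$. Hence $c_0(\sigma)=1$ for all $\sigma\le1/r$. For $D\ge3$ and $\sigma=1/r$, the speed-up is at least $c\min\{1/r,d\}$.
\end{remark}

\section{Main Results}\label{sec:main}
We first consider general targets of the form
\begin{align*}
f(\xb)=\frac12\xb^\top\Jb\xb+\sum_{i=1}^dU_i(x_i).
\end{align*}
The following three assumptions are required for all $i$, with a common constant $\kappa\ge4$.

\begin{assumption}[Dissipativeness]\label{as:diss}
The matrix $\Jb$ is symmetric with $\sum_{j\ne i}|\Jb_{ij}|\le\Jb_{ii}\le\kappa$, and $xU_i'(x)\ge x^2/\kappa-\kappa$ for all $x$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
The function $U_i$ is smooth, and $-\kappa\le U_i''(x)\le\kappa e^{\kappa|x|}$ for all $x$.
\end{assumption}

\begin{assumption}[Non-Gaussianity]\label{as:ng}
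For every $z\in\RR$ there is an integer $j\in[3,\kappa]$ such that $|U_i^{(j)}|\ge\kappa^{-1}e^{-\kappa|z|}$ on $[z,z+1/\kappa]$.
\end{assumption}

\noindent Every polynomial of even degree at least four with positive leading coefficient meets the conditions on $U_i$ for some $\kappa$. The last assumption concerns the measures
\begin{align*}
\pi_{s,\yb}(\dd\xb)\propto\exp\big(\yb^\top\xb-s\|\xb\|_2^2/2\big)\,\pi(\dd\xb),
\end{align*}
which are the posteriors of $\xb$ given a Gaussian observation of precision $s$.

\begin{assumption}[Bounded covariance at level $s_0$]\label{as:cov}
There is $\bar\chi<\infty$ such that $\|\Cov(\pi_{s,\yb})\|_2\le\bar\chi$ for all $s\ge s_0$ and $\yb\in\RR^d$.
\end{assumption}

\noindent This assumption does not bound the covariance of $\pi$ itself, and it holds at the critical point of the lattice models.

\subsection{Comparison with Langevin Dynamics for General Targets}

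\begin{theorem}\label{thm:general}
There are $s_0\in(0,1]$ and $C$, depending only on $\kappa$, such that the following holds under Assumptions \ref{as:diss}--\ref{as:ng} for every $d$ and every positive definite $\Mb$.
\begin{itemize}
\item[(a)] $\gap(\Mb)\le C\,\bar\gamma(\Mb)/\|\Cov(\pi)\|_2$.
\item[(b)] Suppose that Assumption~\ref{as:cov} also holds at level $s_0$, and let $K=Ce^{(\kappa+1)\bar\chi}$. Then
\begin{align}\label{eq:main}
\gap(\Mb)\le K\,\bar\gamma(\Mb)\gap(\Ib),
\end{align}
and every observable $\phi$ with mean zero and variance one satisfies
\begin{align}\label{eq:maintau}
\tau_\Ib(\phi)\le K\big(1+\bar\gamma(\Mb)\,\tau_\Mb(\phi)\big).
\end{align}
\end{itemize}
\end{theorem}

\begin{remark}
No locality or other structure is assumed of $\Mb$, and it may be chosen with full knowledge of $\pi$. For example, $\Mb=\Cov(\pi)$ has bounded diagonal by Lemma~\ref{lem:weight} below, so part (a) gives $\gap(\Mb)\le C/\|\Cov(\pi)\|_2$. For a Gaussian target this choice has gap one.
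\end{remark}

\subsection{Comparison at the Critical Point}

\begin{theorem}\label{thm:lattice}
Consider model \eqref{eq:phi4} or \eqref{eq:mix} with any $D\ge1$ and $g>0$. Let $r_1\le r_2$ be admissible with $r_1\ge r_c$. There are $\varepsilon>0$ and $K<\infty$, depending only on the model and $(D,g,r_1,r_2)$, such that
\begin{align*}
\gap(\Mb)\le K\,\frac{\tr\Mb}{d}\,\gap(\Ib)
\end{align*}
for all $r\in[r_1-\varepsilon,r_2]$, all $n\ge3$ and all positive definite $\Mb$. Inequality \eqref{eq:maintau} holds in the same range.
\end{theorem}

\begin{remark}
At $r=r_c$, define the dynamic critical exponent of a sequence $(\Mb_n)$ as the limit inferior of $\log\big(\gamma(\Mb_n)/\gap(\Mb_n)\big)/\log n$. By Theorem~\ref{thm:lattice}, it is at least the exponent of plain LD. Also, $\EE[\xb^\top\nabla f]=d$ and Assumption~\ref{as:diss} give $\EE\|\xb\|_2^2\le\kappa(1+\kappa)d$. So with any step size permitted by Proposition~\ref{prop:step}, one relaxation time of \eqref{eq:ld} takes at least $c/\gap(\Ib)\ge c\chi_n$ steps.
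\end{remark}

\begin{corollary}[Laplacian smoothing]\label{cor:ls}
In the setting of Theorem~\ref{thm:lattice}, for every $\sigma\ge0$,
\begin{align*}
\frac1{1+4D\sigma}\le c_0(\sigma)\le K\gamma_2(\sigma).
\end{align*}
Let $\sigma\le d$. If $D\ge3$, then $c_0(\sigma)$ and $\gamma_2(\sigma)$ are both of order $1/(1+\sigma)$. If $D=2$, the two bounds differ by a factor of at most $C\log n$. In both cases smoothing leaves the dynamic critical exponent unchanged.
\end{corollary}

\noindent The upper bound also covers the one-dimensional Laplacian used by \citet{wang}, in any ordering of the coordinates. Next we turn to samplers with momentum.

\begin{corollary}[HMC]\label{cor:hmc}
In the setting of Theorem~\ref{thm:lattice}, let $\bX_t=\bX_0+\int_0^t\bV_s\,\dd s$ be any process such that $(\bX_t,\bV_t)\sim\pi\otimes\cN(0,\Mb)$ for all $t$. Then for every $T\ge0$,
\begin{align*}
\sup_F\Corr\big(F(\bX_0),F(\bX_T)\big)\ge1-K\gamma(\Mb)T^2\gap(\Ib).
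\end{align*}
\end{corollary}

\begin{remark}
The corollary covers exact HMC with mass matrix $\Mb^{-1}$ and underdamped LD with any friction. Normalize $\gamma(\Mb)=1$. Then decorrelation takes time at least $c/\sqrt{\gap(\Ib)}\ge c\sqrt{\chi_n}$. If the trajectory length is bounded, the HMC kernel has spectral gap at most $C\gap(\Ib)$. The passage from a diffusion to a kinetic process is standard; see \citet{eberle}.
\end{remark}

\subsection{The Gain at Weak Coupling}
The constant $K$ must diverge as the model approaches a Gaussian one. This follows from a standard Bochner argument.

\begin{proposition}\label{prop:gain}
For either lattice model, if $U''\ge-\nu$ with $\nu\ge0$, then $c_0(\sigma)\ge\big[1+\sigma(\nu+\gap(\Ib))\big]^{-1}$.
\end{proposition}

\begin{remark}
Take model \eqref{eq:phi4} with $D\ge3$, $r=r_c$ and $\sigma=1/g$. By Proposition~\ref{prop:csd}, we may take $\nu=C_Dg$, and $\gap(\Ib)\to0$ along a sequence $n\to\infty$. By \eqref{eq:gamma2}, the speed-up along that sequence is eventually at least $c/g$, with $c$ depending only on $D$. Smoothing is therefore very useful at weak coupling, although its gain stays bounded as the volume grows.
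\end{remark}

\section{Conclusions}\label{sec:conc}
For the lattice $\varphi^4$ model and the Gaussian mixture field, up to and including the critical point, constant preconditioning improves Langevin dynamics by at most a constant factor. In particular, Laplacian smoothing loses in mixing rate at least the factor $\gamma_2$ that it gains in discretization, up to a constant.

Our results concern the continuous-time dynamics. They are not mixing time bounds for the biased chain \eqref{eq:euler}, and they compare spectral gaps and autocorrelation times rather than logarithmic Sobolev constants. Far below $r_c$ we obtain only Theorem~\ref{thm:general}(a). Gauge fields, and models with a continuous shift symmetry, are not covered.

\appendix
\section{Proofs for Section \ref{sec:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
The last injected noise is centered and independent of the other terms, so $\EE\|\xb_k\|_2^2\ge2\eta\tr\Mb$. The triangle inequality for $\cW_2$ gives $(\EE\|\xb_k\|_2^2)^{1/2}\le2R\sqrt d$. Combining the two proves the claim.
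\end{proof}

We use the following known correlation inequalities.

\begin{lemma}\label{lem:corr}
For both lattice models, every admissible $r$ and every $\yb\in\RR^d$,
\begin{align*}
0\le\Cov_{\pi_{0,\yb}}(x_i,x_j)\le\EE_\pi[x_ix_j].
\end{align*}
The right side is nonincreasing in $r$. All fourth joint cumulants of the coordinates under $\pi$ are nonpositive.
\end{lemma}

\begin{proof}
For ferromagnetic Ising spins, the lower bound is the FKG inequality and the upper bound is Corollary~1.3 of \citet{dss}. Zero-field correlations increase with the couplings by the second Griffiths inequality, and the sign of the cumulants is due to \citet{lebowitz}. All four facts pass to \eqref{eq:phi4} by the approximation of \citet{simon}. The displayed inequality for that model is Proposition~2.4 of \citet{bd}.

For \eqref{eq:mix}, write $2\cosh(gx_i)=\sum_{\xi_i=\pm1}e^{g\xi_ix_i}$ and put $\Cb=(r\Ib-\Lb)^{-1}$. The entries of $\Cb$ are nonnegative and nonincreasing in $r$. Under $\pi_{0,\yb}$, the vector $\xb$ is $\Cb(\yb+g\bm\xi)$ plus an independent $\cN(0,\Cb)$ vector, where $\bm\xi$ is an Ising model with couplings $g^2\Cb$ and field $g\Cb\yb$. Hence $\Cov(\xb)=\Cb+g^2\Cb\Cov(\bm\xi)\Cb$, and the fourth cumulants of $\xb$ are nonnegative combinations of those of $\bm\xi$. The claims follow from the Ising case.
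\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:csd}]
The test function $\sum_ix_i$ gives $\gap(\Ib)\le1/\chi_n$. By Lemma~\ref{lem:corr},
\begin{align*}
0\le-\chi_n'(r)=\frac12\sum_{i,j}\Cov(x_0x_j,x_i^2)\le\chi_n(r)^2 .
\end{align*}
So $1/\chi_n(r)\le1/\chi_n(r')+r-r'$ for admissible $r'<r_c\le r$. Taking the infimum over $n$ and letting $r'\uparrow r_c$ gives the second claim.

Strong convexity gives $r_c\le0$ for \eqref{eq:phi4} and $r_c\le g^2$ for \eqref{eq:mix}. Now let $D\ge3$ and $r>r_c$. For even $n$, the infrared bound of \citet{fss} states that $\EE x_0^2\le\chi_n/d+G_n$. Thus $\EE x_0^2\le C_D'$ for large even $n$, where $C_D'$ depends only on $D$. Integration by parts gives $d\,\EE U''(x_0)=\EE(\sum_i\partial_if)^2\ge0$. For \eqref{eq:phi4} this yields $r\ge-3gC_D'$. For \eqref{eq:mix}, the bound $\sech^2u\ge e^{-2|u|}$ and Jensen's inequality yield $r\ge g^2\exp(-2g\sqrt{C_D'})$. In both cases $r_c$ is admissible.
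\end{proof}

\section{Proof of Main Theory}\label{app:main}
For a polynomial $P$ and $t>0$, define
\begin{align*}
\Theta_t(P)=\sum_{l\ge1}\frac{t^l}{l!}\,\|\nabla^lP\|_\pi^2 .
\end{align*}
The proof has two steps. The first corrects a polynomial so that only the diagonal of $\Mb$ enters the bound on its energy.

\begin{lemma}\label{lem:white}
Under Assumptions \ref{as:diss}--\ref{as:ng}, there are $t\ge1$ and $C_1\ge1$, depending only on $\kappa$, with the following property. For every polynomial $P$ there is $\bar P\in H^1(\pi)$ such that
\begin{align*}
\|\bar P-P\|_\pi^2\le C_1\Theta_t(P),\qquad \cE_\Mb(\bar P)\le C_1\bar\gamma(\Mb)\Theta_t(P)\quad\text{for all positive definite }\Mb.
\end{align*}
\end{lemma}

\noindent The second step replaces a slow function by a polynomial whose derivatives of all orders are small.

\begin{lemma}\label{lem:poly}
Let $t\ge1$. Suppose that Assumptions \ref{as:diss} and \ref{as:smooth} hold, and that Assumption~\ref{as:cov} holds at level $1/t$. For every $F\in H^1(\pi)$ there is a polynomial $P$ such that
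\begin{align*}
\|P-F\|_\pi^2+\Theta_t(P)\le2e^{(\kappa+1)\bar\chi}\,\cE_\Ib(F).
\end{align*}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
Take $t$ from Lemma~\ref{lem:white} and set $s_0=1/t$. Lemma~\ref{lem:weight} below, with $\Phi=1$, gives $\EE e^{cx_1^2}\le2e$. Hence $\EE\,\partial_1^2f\le C$ by Assumption~\ref{as:smooth}, and the Cram\'er--Rao inequality gives $\Var x_1\ge1/C$. Testing with $x_1$, we obtain
\begin{align}\label{eq:crude}
\gap(\Mb)\le C\bar\gamma(\Mb).
\end{align}

(a) Let $P(\xb)=\bm u^\top\xb$, where $\bm u$ is a unit top eigenvector of $\Cov(\pi)$. Then $\Theta_t(P)=t$. If $\|\Cov(\pi)\|_2\ge4C_1t$, Lemma~\ref{lem:white} gives $\Var\bar P\ge\|\Cov(\pi)\|_2/4$ and $\cE_\Mb(\bar P)\le C_1t\bar\gamma(\Mb)$, which proves the claim. Otherwise the claim follows from \eqref{eq:crude}.

(b) Put $K_0=4C_1e^{(\kappa+1)\bar\chi}$. Given $F\in H^1(\pi)$, take $P$ from Lemma~\ref{lem:poly} and let $\bar F=\bar P$. Then
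\begin{align}\label{eq:white}
\|\bar F-F\|_\pi^2\le K_0\,\cE_\Ib(F),\qquad\cE_\Mb(\bar F)\le K_0\,\bar\gamma(\Mb)\,\cE_\Ib(F).
\end{align}
If $\gap(\Ib)\ge1/(4K_0)$, then \eqref{eq:main} follows from \eqref{eq:crude}. Otherwise consider any $F$ with $\Var F=1$ and $\cE_\Ib(F)\le1/(4K_0)$. By \eqref{eq:white}, $\Var\bar F\ge1/4$, so $\gap(\Mb)\le4K_0\bar\gamma(\Mb)\cE_\Ib(F)$. Taking the infimum over these $F$ proves \eqref{eq:main}.

Finally, \eqref{eq:tau} and \eqref{eq:white} give, for every $F$,
\begin{align*}
|\EE[\phi F]|\le|\EE[\phi\bar F]|+\|\bar F-F\|_\pi\le\Big(\sqrt{\bar\gamma(\Mb)\tau_\Mb(\phi)}+1\Big)\sqrt{K_0\,\cE_\Ib(F)} .
\end{align*}
Squaring and taking the supremum in \eqref{eq:tau} proves \eqref{eq:maintau}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lattice}}
\begin{proof}
Fix $\varepsilon_0>0$ such that $r_1-\varepsilon_0$ is admissible. With $\Jb=-\Lb$, Assumptions \ref{as:diss} and \ref{as:smooth} hold with one $\kappa$ for all $n$ and all $r\in[r_1-\varepsilon_0,r_2]$. Assumption~\ref{as:ng} holds for \eqref{eq:phi4} because $U^{(4)}=6g$. For \eqref{eq:mix}, write $\theta=\tanh(gx)$. Then
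\begin{align*}
U^{(3)}=2g^3\theta\sech^2(gx),\qquad U^{(4)}=2g^4(1-3\theta^2)\sech^2(gx).
\end{align*}
On an interval of length $1/(4g)$, either $|\theta|\ge1/4$ throughout or $|\theta|\le1/2$ throughout. Since $\sech^2(gx)\ge e^{-2g|x|}$, Assumption~\ref{as:ng} holds after enlarging $\kappa$.

Take $s_0$ from Theorem~\ref{thm:general} and put $\varepsilon=\min\{\varepsilon_0,s_0/2\}$. Let $r\in[r_1-\varepsilon,r_2]$ and $s\ge s_0$. Then $\pi_{s,\yb}$ is the same model in the field $\yb$, with parameter $r+s\ge r_1+s_0/2>r_c$. The norm of a symmetric matrix is at most its largest absolute row sum, so Lemma~\ref{lem:corr} gives
\begin{align*}
\|\Cov(\pi_{s,\yb})\|_2\le\bar\chi:=\sup_n\chi_n(r_1+s_0/2)<\infty .
\end{align*}
Therefore Theorem~\ref{thm:general}(b) applies.

It remains to replace $\bar\gamma$ by $\gamma$ in \eqref{eq:main}. The map $\Mb\mapsto\gap(\Mb)$ is an infimum of linear functions, hence concave. It is also invariant under conjugation by translations of the torus. Let $\Mb'$ be the average of these conjugates of $\Mb$. Then $\gap(\Mb)\le\gap(\Mb')$ and $\bar\gamma(\Mb')=\gamma(\Mb)$. Applying \eqref{eq:main} to $\Mb'$ finishes the proof.
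\end{proof}

\subsection{Proof of the Corollaries and of Proposition \ref{prop:gain}}
\begin{proof}[Proof of Corollary~\ref{cor:ls}]
The lower bound follows from $\Ab_\sigma\preceq(1+4D\sigma)\Ib$, and the upper bound is Theorem~\ref{thm:lattice}. For $\sigma\le d$, \eqref{eq:gamma2} gives $1\le(1+4D\sigma)\gamma_2(\sigma)\le1+4D(1+G_n)$. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hmc}]
For $F\in C_c^\infty$ we have $F(\bX_T)-F(\bX_0)=\int_0^T\bV_t^\top\nabla F(\bX_t)\,\dd t$, and the integrand has second moment $\cE_\Mb(F)$. Hence $\EE(F(\bX_T)-F(\bX_0))^2\le T^2\cE_\Mb(F)$. The supremum of the correlations is thus at least $1-T^2\gap(\Mb)/2$, and Theorem~\ref{thm:lattice} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Let $\cL$ be the generator of plain LD and $\lambda=\gap(\Ib)$. For $u\in C_c^\infty$, Bochner's formula gives
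\begin{align*}
\|\cL u\|_\pi^2\ge\EE[\nabla u^\top\nabla^2f\,\nabla u]\ge\EE[\nabla u^\top(-\Lb-\nu\Ib)\nabla u].
\end{align*}
The spectral theorem gives $\|\cL u\|_\pi^2\ge\lambda\cE_\Ib(u)$. Together they yield $\lambda\cE_{\Ab_\sigma}(u)\le[1+\sigma(\nu+\lambda)]\|\cL u\|_\pi^2$. For $F\in H^1(\pi)$, integration by parts and the Cauchy--Schwarz inequality give $(\EE[F\cL u])^2\le\cE_{\Ab_\sigma^{-1}}(F)\,\cE_{\Ab_\sigma}(u)$. Since $C_c^\infty$ is a core for $\cL$ \citep[Section~3.2]{bgl}, the functions $\cL u$ are dense among the centered functions of $L^2(\pi)$. Hence $\lambda\Var F\le[1+\sigma(\nu+\lambda)]\,\cE_{\Ab_\sigma^{-1}}(F)$.
\end{proof}

\section{Proof of Lemmas in Appendix \ref{app:main}}\label{app:lem}
From here on, constants depend only on $\kappa$.

\subsection{Proof of Lemma \ref{lem:white}}
We first make the coordinates conditionally independent. Let $\bar\kappa=2\kappa+1$ and $\Qb=\bar\kappa\Ib-\Jb$. By Assumption~\ref{as:diss}, $\Ib\preceq\Qb\preceq\bar\kappa\Ib$, and every absolute row sum of $\Qb$ is at most $\bar\kappa$. Let $\bX\sim\pi$ and $\bZ\sim\cN(0,\Ib)$ be independent, and set
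\begin{align*}
\bH=\Qb\bX+\Qb^{1/2}\bZ .
\end{align*}
The joint density of $(\bX,\bH)$ is proportional to $\exp\big(-\frac12\hb^\top\Qb^{-1}\hb+\sum_i[h_ix_i-W_i(x_i)]\big)$, where $W_i(x)=U_i(x)+\bar\kappa x^2/2$. So, given $\bH=\hb$, the $X_i$ are independent with densities $p_{i,h_i}$, where
\begin{align*}
p_{i,h}(x)\propto e^{hx-W_i(x)} .
\end{align*}
We write $\EE_\hb$ for the expectation under this product measure and $\EE_{i,h}$ for the expectation under $p_{i,h}$. Since $W_i''\ge1$, each $p_{i,h}$ satisfies the Poincar\'e inequality with constant one.

We need two further lemmas. The first is the only place where non-Gaussianity is used.

\begin{lemma}\label{lem:corrector}
Under Assumptions \ref{as:diss}--\ref{as:ng}, there are a constant $a$ and smooth functions $\varphi_i(x,h)$ such that, for every $h\in\RR$, each of
\begin{align*}
\varphi_i,\qquad\partial_x\varphi_i,\qquad1+\partial_h\varphi_i
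\end{align*}
has mean zero and second moment at most $e^{a(1+|h|)}$ under $p_{i,h}$.
\end{lemma}

\noindent The second lemma trades large values of the field for derivatives.

\begin{lemma}\label{lem:weight}
Under Assumptions \ref{as:diss} and \ref{as:smooth}, there is $c>0$ with the following property. If $k\ge1$, $\bm\alpha\in[0,1]^d$ and $\sum_i\alpha_i\le k$, then every polynomial $\Phi$ satisfies
\begin{align*}
\EE\Big[e^{c\sum_i\alpha_ix_i^2}\,\Phi^2\Big]\le2e^k\sum_{l\ge0}\frac1{l!}\|\nabla^l\Phi\|_\pi^2 .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:white}]
\emph{Step 1: the construction.} Let $P_0(\hb)=\EE_\hb P$. For $B\subset[d]$ put $\varphi_B=\prod_{i\in B}\varphi_i(x_i,h_i)$, with $\varphi_\emptyset=1$. Define
\begin{align}\label{eq:construct}
\tilde P(\xb,\hb)=\sum_{B\subset[d]}\varphi_B\,\partial_BP_0(\hb),\qquad P^\zb(\xb)=\tilde P(\xb,\Qb\xb+\Qb^{1/2}\zb).
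\end{align}
We will take $\bar P$ to be the average of $P^\bZ$ over $\bZ$.

\emph{Step 2: the coefficients.} Put $\Gamma_B(\hb)=\EE_\hb(\partial_BP)^2$. We claim that for nonempty $B$ and $i\in B$,
\begin{align}\label{eq:coef}
(\partial_BP_0)^2\le\Gamma_B,\qquad(\partial_i\partial_BP_0)^2\le4\Gamma_B .
\end{align}
Let $\mu$ and $v$ be the mean and variance of $p=p_{j,h}$. Then $\partial_hp=(x-\mu)p$ and $\partial_h^2p=((x-\mu)^2-v)p$. Both multipliers are centered, and by the Poincar\'e inequality their second moments are at most $1$ and $4$. So each derivative in \eqref{eq:coef} has the form $\EE_\hb[P\prod_{j\in B}\zeta_j(x_j)]$, where the $\zeta_j$ are centered and the product has second moment at most $1$, respectively $4$.

Let $\Pi_j$ denote integration of $x_j$ against $p_{j,h_j}$. Because the $\zeta_j$ are centered, we may replace $P$ by $\prod_{j\in B}(1-\Pi_j)P$ in this expectation. The second moment of the latter function is at most $\Gamma_B$. To see this, apply the Poincar\'e inequality in each coordinate of $B$ in turn, noting that $\partial_j$ commutes with $\Pi_{j'}$ for $j'\ne j$. The Cauchy--Schwarz inequality now gives \eqref{eq:coef}.

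\emph{Step 3: a summation bound.} Put $w_B(\hb)=\prod_{i\in B}e^{a(1+|h_i|)}$. We claim that, for a constant $t\ge1$,
\begin{align}\label{eq:sum}
\sum_{B\ne\emptyset}|B|^2\,\EE\big[w_B(\bH)\Gamma_B(\bH)\big]\le\Theta_t(P).
\end{align}
Let $|B|=k$. By conditioning on $\bH$, the expectation equals $\EE[w_B(\bH)(\partial_BP(\bX))^2]$. Summing over choices of signs gives
\begin{align*}
\EE\exp\Big(a\sum_{j\in B}|(\Qb^{1/2}\bZ)_j|\Big)\le2^ke^{a^2\bar\kappa k/2}.
\end{align*}
The numbers $\alpha_i=\bar\kappa^{-1}\sum_{j\in B}|\Qb_{ji}|$ lie in $[0,1]$ and sum to at most $k$. With $c$ from Lemma~\ref{lem:weight},
\begin{align*}
a\sum_{j\in B}|(\Qb\xb)_j|\le a\bar\kappa\sum_i\alpha_i|x_i|\le c\sum_i\alpha_ix_i^2+\frac{a^2\bar\kappa^2}{4c}\,k .
\end{align*}
Since $\bX$ and $\bZ$ are independent, Lemma~\ref{lem:weight} gives a constant $C_2$ such that
\begin{align*}
\EE\big[w_B(\bH)\Gamma_B(\bH)\big]\le C_2^k\sum_{l\ge0}\frac1{l!}\|\nabla^l\partial_BP\|_\pi^2 .
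\end{align*}
Each $B$ of size $k$ has $k!$ orderings, so $\sum_{|B|=k}\|\nabla^l\partial_BP\|_\pi^2\le\|\nabla^{k+l}P\|_\pi^2/k!$. Using $k^2\le4^k$ and the binomial theorem, the left side of \eqref{eq:sum} is at most
\begin{align*}
\sum_{k\ge1}\sum_{l\ge0}\frac{(4C_2)^k}{k!\,l!}\|\nabla^{k+l}P\|_\pi^2\le\sum_{m\ge1}\frac{(1+4C_2)^m}{m!}\|\nabla^mP\|_\pi^2 .
\end{align*}
This proves \eqref{eq:sum} with $t=1+4C_2$.

\emph{Step 4: the cancellation.} For $i\in B$ define
\begin{align*}
u_{B,i}&=\varphi_{B\setminus\{i\}}\,(\partial_x\varphi_i)\,\partial_BP_0,\\
v_{B,i}&=\varphi_{B\setminus\{i\}}\big[(1+\partial_h\varphi_i)\,\partial_BP_0+\varphi_i\,\partial_i\partial_BP_0\big].
\end{align*}
Then $\partial_{x_i}\tilde P=\sum_{B\ni i}u_{B,i}$ and $\partial_{h_i}\tilde P=\sum_{B\ni i}v_{B,i}$. In the second identity, the $1$ in $1+\partial_h\varphi_i$ comes from differentiating the term of \eqref{eq:construct} indexed by $B\setminus\{i\}$. By the chain rule,
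\begin{align*}
\nabla P^\bZ(\bX)=\sum_{B\ne\emptyset}\bV_B(\bX,\bH),\qquad\bV_B=\sum_{i\in B}\big(u_{B,i}\,\eb_i+v_{B,i}\,\Qb\eb_i\big).
\end{align*}
For fixed $\hb$, the vector $\bV_B$ depends only on $(x_j)_{j\in B}$. By Lemma~\ref{lem:corrector}, $\Pi_j\bV_B=0$ for every $j\in B$. If $B\ne B'$, integrating out a coordinate that lies in exactly one of the two sets gives
\begin{align*}
\EE_\hb[\bV_B^\top\Mb\bV_{B'}]=0 .
\end{align*}
Here we use that $\Mb$ does not depend on $\xb$.

Next, $\|\eb_i\|_\Mb\le\bar\gamma(\Mb)^{1/2}$, and the triangle inequality gives $\|\Qb\eb_i\|_\Mb\le\bar\kappa\,\bar\gamma(\Mb)^{1/2}$. Lemma~\ref{lem:corrector} and \eqref{eq:coef} give $\EE_\hb u_{B,i}^2\le w_B\Gamma_B$ and $\EE_\hb v_{B,i}^2\le9w_B\Gamma_B$. Hence
\begin{align*}
\EE_\hb\|\bV_B\|_\Mb^2\le(1+3\bar\kappa)^2\,\bar\gamma(\Mb)\,|B|^2w_B\Gamma_B .
\end{align*}
By orthogonality and \eqref{eq:sum},
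\begin{align}\label{eq:energy}
\EE_\bZ\,\cE_\Mb(P^\bZ)\le(1+3\bar\kappa)^2\,\bar\gamma(\Mb)\,\Theta_t(P).
\end{align}

\emph{Step 5: the approximation.} The terms of $\tilde P$ are orthogonal under $\EE_\hb$ for the same reason. So \eqref{eq:coef} and \eqref{eq:sum} give $\EE(\tilde P(\bX,\bH)-P_0(\bH))^2\le\Theta_t(P)$. The Poincar\'e inequality for the product measure gives $\EE(P(\bX)-P_0(\bH))^2\le\|\nabla P\|_\pi^2\le\Theta_t(P)$. Therefore
\begin{align}\label{eq:close}
\EE_\bZ\|P^\bZ-P\|_\pi^2\le4\Theta_t(P).
\end{align}
By \eqref{eq:close} and \eqref{eq:energy} with $\Mb=\Ib$, the function $P^\bZ$ is a square-integrable random element of $H^1(\pi)$. Let $\bar P$ be its mean, which does not depend on $\Mb$. Jensen's inequality applied to \eqref{eq:energy} and \eqref{eq:close} proves the lemma with $C_1=(1+3\bar\kappa)^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}
\begin{proof}
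We may assume that $F$ is not constant. Let $\bY_s=s\bX+\bB_s$, where $\bX\sim\pi$ is independent of the Brownian motion. Given $(\bY_{s'})_{s'\le s}$, the law of $\bX$ is $\pi_{s,\bY_s}$. Put $V(s)=\EE\Var(F(\bX)\mid\bY_s)$.

Suppose first that $F\in C_c^\infty$. The bounded martingale $\int F\,\dd\pi_{s,\bY_s}$ is a smooth function of $(s,\bY_s)$, and its gradient in $\yb$ is $\Cov_{\pi_{s,\yb}}(F,\xb)$. For $s\ge1/t$, It\^o's formula, the Cauchy--Schwarz inequality and Assumption~\ref{as:cov} give
\begin{align*}
-V'(s)=\EE\big\|\Cov_{\pi_{s,\bY_s}}(F,\xb)\big\|_2^2\le\bar\chi\,V(s).
\end{align*}
Since $\Jb\succeq0$ and $U_i''\ge-\kappa$, each $\pi_{\kappa+1,\yb}$ is $1$-strongly log-concave. Thus $V(\kappa+1)\le\cE_\Ib(F)$, and
\begin{align}\label{eq:post}
V(1/t)\le e^{(\kappa+1)\bar\chi}\,\cE_\Ib(F).
\end{align}
By density, \eqref{eq:post} holds for every $F\in H^1(\pi)$.

Write $\bY=t\bY_{1/t}=\bX+\sqrt t\,\bZ'$, where $\bZ'\sim\cN(0,\Ib)$ is independent of $\bX$. By Assumption~\ref{as:diss}, $\bY$ has exponential moments, so polynomials are dense in $L^2$ of its law. Approximating $\EE[F(\bX)\mid\bY]$ and using \eqref{eq:post}, we find a polynomial $G$ with
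\begin{align*}
\EE\big(G(\bY)-F(\bX)\big)^2\le2e^{(\kappa+1)\bar\chi}\,\cE_\Ib(F).
\end{align*}
Let $P(\xb)=\EE\,G(\xb+\sqrt t\,\bZ')$, which is again a polynomial. Parseval's identity for Hermite polynomials gives
\begin{align*}
\Var G(\xb+\sqrt t\,\bZ')=\sum_{l\ge1}\frac{t^l}{l!}\|\nabla^lP(\xb)\|_2^2 .
\end{align*}
Conditioning on $\bX$, we conclude that $\EE(G(\bY)-F(\bX))^2=\|P-F\|_\pi^2+\Theta_t(P)$.
\end{proof}

\section{Proof of Lemmas in Appendix \ref{app:lem}}

\subsection{Proof of Lemma \ref{lem:corrector}}
\begin{proof}
We drop the index $i$. Let $\mu(h)$ and $v(h)$ be the mean and variance of $p_h$, and let $\cI(h)=\EE_hW''\ge1$. Integration by parts gives
\begin{align*}
\EE_h[W'-h]=0,\qquad\EE_h[(x-\mu)(W'-h)]=1,\qquad\EE_h(W'-h)^2=\cI .
\end{align*}
Define
\begin{align*}
\psi(x,h)=x-\mu-\frac{W'(x)-h}{\cI},\qquad\delta(h)=\EE_h\psi^2=v-\frac1\cI,\qquad\varphi=\frac\psi\delta .
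\end{align*}
The number $\delta$ is the defect in the Cram\'er--Rao inequality, and we show below that it is positive. The identities above give $\EE_h\varphi=0$, $\EE_h\partial_x\varphi=0$ and $\EE_h[(x-\mu)\varphi]=1$. Differentiating $\EE_h\varphi=0$ in $h$ then gives $\EE_h[1+\partial_h\varphi]=0$.

For the moment bounds, call a function of $h$ \emph{tame} if its absolute value is at most $e^{C(1+|h|)}$. Assumption~\ref{as:diss} gives $U'(1)\ge-\kappa$ and $U'(-1)\le\kappa$. With Assumption~\ref{as:smooth}, this yields $|W'(0)|\le C$ and $|W'(x)|+|W''(x)|\le Ce^{C|x|}$. The mode $z$ of $p_h$ solves $W'(z)=h$, so $|z|\le|h|+C$. Choose $\ell=e^{-C(1+|h|)}$ with $C$ so large that
\begin{align*}
\kappa\ell\le1/\kappa,\qquad(\kappa\ell)^2\sup_{[z,z+1]}W''\le1 .
\end{align*}
Then $p_h\ge e^{-1/2}p_h(z)$ on $[z,z+\kappa\ell]$, while $p_h(x)\le p_h(z)e^{-(x-z)^2/2}$ for all $x$. Since $p_h$ integrates to one,
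\begin{align*}
(2\pi)^{-1/2}\le p_h(z)\le e^{1/2}/\ell .
\end{align*}
It follows that $\EE_he^{b|x|}$ is tame for each constant $b$. Hence $\mu$, $v$ and $\cI$ are tame. Their first derivatives are covariances with $x$, so they are tame too. Therefore $\delta'$ and the second moments of $\psi$, $\partial_x\psi$ and $\partial_h\psi$ are tame. It remains to show that $1/\delta$ is tame.

Take $j$ from Assumption~\ref{as:ng} at the point $z$. Since $j\ge3$, we have $\partial_x^{j-1}\psi=-U^{(j)}/\cI$. For $x\in[z,z+\ell]$, the mean value theorem for finite differences gives
\begin{align*}
\bigg|\sum_{l=0}^{j-1}(-1)^l\binom{j-1}{l}\psi(x+l\ell,h)\bigg|\ge\frac{\ell^{j-1}e^{-\kappa|z|}}{\kappa\,\cI}.
\end{align*}
The square of the left side is at most $4^{j-1}\sum_l\psi(x+l\ell,h)^2$. Integrate over $x\in[z,z+\ell]$ and use $p_h\ge(2\pi e)^{-1/2}$ on $[z,z+j\ell]$. This gives
\begin{align*}
\delta\ge(2\pi e)^{-1/2}\int_z^{z+j\ell}\psi^2\,\dd x\ge\frac{\ell^{2j-1}e^{-2\kappa|z|}}{(2\pi e)^{1/2}\,4^{j-1}\kappa^2\cI^2}.
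\end{align*}
Since $j\le\kappa$, the right side is at least $e^{-C(1+|h|)}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:weight}}
\begin{proof}
Put $R(\xb)=\sum_i\alpha_ix_i^2$. We first show that
\begin{align}\label{eq:unc}
\EE[R\,\Psi^2]\le2\kappa(1+\kappa)\,k\,\|\Psi\|_\pi^2+4\kappa^2\|\nabla\Psi\|_\pi^2
\end{align}
for every smooth $\Psi$ such that $\Psi$ and $\nabla\Psi$ grow at most polynomially. Let $q_i=\EE[x_i^2\Psi^2]$ and $b_i=\EE(\partial_i\Psi)^2$. Since $\pi$ has Gaussian tails, we may integrate by parts:
\begin{align*}
\EE[x_i\,\partial_if\,\Psi^2]=\|\Psi\|_\pi^2+2\EE[x_i\Psi\,\partial_i\Psi]\le\|\Psi\|_\pi^2+\frac{q_i}{2\kappa}+2\kappa b_i .
\end{align*}
By Assumption~\ref{as:diss},
\begin{align*}
x_i\,\partial_if\ge\frac12\sum_{j\ne i}|\Jb_{ij}|(x_i^2-x_j^2)+\frac{x_i^2}\kappa-\kappa .
\end{align*}
Define the graph Laplacian $\bm\Lambda$ by $(\bm\Lambda\bm q)_i=\sum_{j\ne i}|\Jb_{ij}|(q_i-q_j)$. The last two displays give, entrywise,
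\begin{align*}
(\kappa^{-1}\Ib+\bm\Lambda)\bm q\le2(1+\kappa)\|\Psi\|_\pi^2\,\bm1+4\kappa\bm b .
\end{align*}
The inverse of $\kappa^{-1}\Ib+\bm\Lambda$ is symmetric, has nonnegative entries, and has row sums $\kappa$. Applying it and pairing with $\bm\alpha$ proves \eqref{eq:unc}. By summing over components, \eqref{eq:unc} extends to tensor-valued $\Psi$.

Fix an integer $m\ge1$ and let $\rho=(k+m+R)^{1/2}$. Then $\|\nabla\rho\|_2\le1$, and \eqref{eq:unc} gives
\begin{align*}
\|\rho\Psi\|_\pi\le C_3\big(\sqrt{k+m}\,\|\Psi\|_\pi+\|\nabla\Psi\|_\pi\big).
\end{align*}
Take $\Psi=\rho^p\nabla^l\Phi$ with $0\le p<m$. Since $p/\rho\le\sqrt{k+m}$, we have $\|\nabla\Psi\|_\pi\le\sqrt{k+m}\,\|\Psi\|_\pi+\|\rho^p\nabla^{l+1}\Phi\|_\pi$. So the numbers $T_{p,l}=(k+m)^{-(p+l)/2}\|\rho^p\nabla^l\Phi\|_\pi$ satisfy
\begin{align*}
T_{p+1,l}\le C_3\,(2T_{p,l}+T_{p,l+1}).
\end{align*}
Let $N=\sum_{l\ge0}\|\nabla^l\Phi\|_\pi^2/l!$. For $l\le m$ we have $l!\le(k+m)^l$, and hence $T_{0,l}^2\le N$. Iterating the recursion gives $T_{m,0}^2\le(3C_3)^{2m}N$. Since $(k+m)^m/m!\le e^{k+m}$,
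\begin{align*}
\frac{\EE[R^m\Phi^2]}{m!}\le(9C_3^2)^m\,\frac{(k+m)^m}{m!}\,N\le(9eC_3^2)^m\,e^kN .
\end{align*}
The final bound also holds for $m=0$. Multiply by $c^m$ with $c=1/(18eC_3^2)$ and sum over $m\ge0$ to obtain $\EE[e^{cR}\Phi^2]\le2e^kN$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Bakry et~al.(2014)]{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Batrouni et~al.(1985)]{batrouni} G.~G. Batrouni, G.~R. Katz, A.~S. Kronfeld, G.~P. Lepage, B.~Svetitsky, and K.~G. Wilson. Langevin simulations of lattice field theories. \emph{Phys. Rev. D}, 32, 1985.
\bibitem[Bauerschmidt and Bodineau(2019)]{bb} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 276, 2019.
\bibitem[Bauerschmidt and Dagallier(2024)]{bd} R.~Bauerschmidt and B.~Dagallier. Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures. \emph{Comm. Pure Appl. Math.}, 77, 2024. arXiv:2202.02295.
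\bibitem[Chen and Eldan(2022)]{cheneldan} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.
\bibitem[Christ and Wickenden(2018)]{christ} N.~H. Christ and E.~W. Wickenden. Fourier acceleration, the HMC algorithm and renormalizability. arXiv:1812.05281, 2018.
\bibitem[Cianci et~al.(2025)]{cianci} C.~Cianci, L.~Jin, and J.~Swaim. Fourier acceleration in a linear sigma model with spontaneous symmetry breaking. arXiv:2504.17747, 2025.
\bibitem[Cui et~al.(2024)]{cui} T.~Cui, X.~Tong, and O.~Zahm. Optimal Riemannian metric for Poincar\'e inequalities and how to ideally precondition Langevin dynamics. Preprint, 2024.
\bibitem[Ding et~al.(2023)]{dss} J.~Ding, J.~Song, and R.~Sun. A new correlation inequality for Ising models with external fields. \emph{Probab. Theory Related Fields}, 186, 2023.
\bibitem[Eberle and L\"orler(2024)]{eberle} A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. \emph{Probab. Theory Related Fields}, 2024.
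\bibitem[Eldan(2013)]{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem[Espriu and Travesset(1995)]{espriu} D.~Espriu and A.~Travesset. Combining MCRG and Fourier accelerated Langevin algorithm. arXiv:hep-lat/9505018, 1995.
\bibitem[Fr\"ohlich et~al.(1976)]{fss} J.~Fr\"ohlich, B.~Simon, and T.~Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. \emph{Comm. Math. Phys.}, 50, 1976.
\bibitem[Goodman and Sokal(1989)]{goodman} J.~Goodman and A.~D. Sokal. Multigrid Monte Carlo method. Conceptual foundations. \emph{Phys. Rev. D}, 40, 1989.
\bibitem[Grabenstein and Pinn(1993)]{grabenstein} M.~Grabenstein and K.~Pinn. Kinematics of multigrid Monte Carlo. \emph{J. Stat. Phys.}, 71, 1993.
\bibitem[Hird and Livingstone(2025)]{hird} M.~Hird and S.~Livingstone. Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. \emph{J. Mach. Learn. Res.}, 26, 2025.
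\bibitem[Hoeffding(1948)]{hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.
\bibitem[Hofgard and Lindsey(2026)]{hofgard} J.~Hofgard and M.~Lindsey. Efficient mass matrix estimation with Gaussian cooling. arXiv:2610.04806, 2026.
\bibitem[Klartag(2023)]{klartag} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem[Kronfeld(1992)]{kronfeld} A.~S. Kronfeld. Dynamics of Langevin simulation. arXiv:hep-lat/9205008, 1992.
\bibitem[Kunick and Tsatsoulis(2022)]{kunick} F.~Kunick and P.~Tsatsoulis. Gradient-type estimates for the dynamic $\varphi^4_2$-model. arXiv:2202.11036, 2022.
\bibitem[Lebowitz(1974)]{lebowitz} J.~L. Lebowitz. GHS and other inequalities. \emph{Comm. Math. Phys.}, 35, 1974.
\bibitem[Li and Sokal(1989)]{lisokal} X.-J. Li and A.~D. Sokal. Rigorous lower bound on the dynamic critical exponents of the Swendsen--Wang algorithm. \emph{Phys. Rev. Lett.}, 63, 1989.
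\bibitem[Osher et~al.(2018)]{osher} S.~Osher, B.~Wang, P.~Yin, X.~Luo, F.~Barekat, M.~Pham, and A.~Lin. Laplacian smoothing gradient descent. arXiv:1806.06317, 2018.
\bibitem[Simon and Griffiths(1973)]{simon} B.~Simon and R.~B. Griffiths. The $(\phi^4)_2$ field theory as a classical Ising model. \emph{Comm. Math. Phys.}, 33, 1973.
\bibitem[Wang et~al.(2019)]{wang} B.~Wang, D.~Zou, Q.~Gu, and S.~J. Osher. Laplacian smoothing stochastic gradient Markov chain Monte Carlo. arXiv:1911.00782, 2019.
\bibitem[Welling and Teh(2011)]{welling} M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In \emph{ICML}, 2011.
\end{thebibliography}

\end{document}
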